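\documentclass[a4paper,reqno,11pt]{amsart}

\usepackage{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\newenvironment{Proof}
{\begin{trivlist}\item[]{{\sc Proof.}}}{\hfill{$\square$}\noindent\end{trivlist}}

\newcommand{\tv}[1]{\left\langle #1\right\rangle}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title[Equal weights for equivalent voters]{A note on equal weights for equivalent voters in Boolean combinations of weighted games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small \noindent \textbf{Abstract:} The Boolean dimension of a simple game is the least number of weighted games in an and/or formula for it. We ask how much longer the formula gets if each of its weighted games has to give equivalent voters equal weights. For $t$ types of voters and Boolean dimension at most $d$, where $d\ge 2$, we show that $\min\big\{(dt)^{O(t)},\,6^t\,2^{O(\log^2(dt))}\big\}$ such games suffice, however many voters there are. Exponential growth in $t$ is unavoidable: some complete simple games with $d=3t$ need $(3/2)^{t-2}$ of them. For complete simple games one may also ask that the weights follow the desirability order. The cost is then still polynomial for two types, but unbounded for three types, where a game with $n$ voters and Boolean dimension at most $3$ can need $n/10$ weighted games.}

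\section{Introduction}
\noindent
A rule for yes/no decisions, i.e., a simple game, is easy to communicate if it can be stated by weights and a quota. Many rules cannot, and are stated by several weighted games joined by ``and'' and ``or''. The rule of the EU Council under the Treaty of Lisbon, for instance, has the form $(v_1\wedge v_2)\vee v_3$, see \cite{kurznapel}. The least number of weighted games in such a formula is the Boolean dimension \cite{few,kurznapel,odwyer}. If only ``and'' is allowed, it is the dimension. One would like the weights in the formula to reflect the standing of the voters. Two voters whom the rule treats alike should have the same weight in each of the weighted games, and a more desirable voter should never have a smaller weight. For a single weighted game this costs nothing, since the weights of equivalent voters can be averaged, see e.g.\ \cite{tz}. For intersections it can be impossible. O'Dwyer and Slinko \cite[Section 4]{odwyer} give an example with two types of voters, and they point out that assuming equal weights left a gap in the proof of a lower bound in \cite{fp}. Kurz \cite{kurz} shows that equal weights can always be arranged within one prescribed class of voters, but that some complete simple games are not an intersection of weighted games that respect the strict desirability order.

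For general formulas existence is no longer an issue, because the formula in \cite[Lemma 3.4]{kurz} meets both requirements for every complete simple game. Its size, however, is governed by the number of shift minimal winning vectors, which can grow with the number of voters even for a weighted game. So we ask what the two requirements cost in comparison with the Boolean dimension. To our knowledge this question has not been considered before. The answers for the two requirements turn out to be different. For a fixed number $t$ of types, equal weights cost only a polynomial in the Boolean dimension, independently of the number of voters (Theorem~\ref{thm_equal}). Thus, up to a polynomial, lower bounds for the Boolean dimension may be proved under the very assumption that is illegitimate for the dimension. If $t$ grows and the Boolean dimension is at most $3t$, the worst-case size of a formula with equal weights is $2^{\Theta(t)}$ (Corollary~\ref{cor_theta}). Following the desirability order of a complete simple game has polynomial cost for two types (Proposition~\ref{prop_two}). For three types it can force a linear number of weighted games, even for a rule of the form $(v_1\wedge v_2)\vee v_3$ (Theorem~\ref{thm_three}). Finally, for fixed $t\ge2$ we determine the maximum Boolean dimension of complete simple games with $n$ voters and at most $t$ types up to a factor $O(\log^2 n)$. Its exponent is $t-1$, whereas \cite{kurz} gives the upper bound $tn^t$.

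The proof of the upper bound combines several known ideas. Rounding a vertex of a polytope is familiar from discrepancy theory \cite{bf}. Setting aside the largest weights and using anti-concentration is standard for threshold functions, see e.g.\ \cite{servedio}. Maximal dissociated sets are used as in inverse Littlewood--Offord theory \cite{tv}, and randomness is removed by a majority vote whose size is controlled by a VC-dimension, as in \cite{ckklw}.

Section~\ref{sec_preliminaries} fixes the notation and lists the results that we quote. All new statements and their proofs are in Section~\ref{sec_results}.

\section{Preliminaries}
\label{sec_preliminaries}

Subsets of the set $N=\{1,\dots,n\}$ of voters are called \emph{coalitions}. We write $\tv{P}\in\{0,1\}$ for the truth value of a statement $P$ and put $w(S)=\sum_{j\in S}w_j$ for $w\in\mathbb{R}^N$.

\begin{Definition}
A \emph{simple game} is a non-constant monotone function $v\colon 2^N\to\{0,1\}$. A coalition $S$ is \emph{winning} if $v(S)=1$ and \emph{losing} otherwise. The game is \emph{weighted}, written $v=[q;w]$, if $v(S)=\tv{w(S)\ge q}$ for some $w\in\mathbb{R}^N_{\ge0}$ and $q>0$.
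\end{Definition}

\begin{Definition}
Voter $j$ is \emph{at least as desirable} as voter $j'$, written $j\sqsupset j'$, if $v(S\cup\{j\})\ge v(S\cup\{j'\})$ for all $S\subseteq N\setminus\{j,j'\}$. The two voters are \emph{equivalent} if also $j'\sqsupset j$. If there are $t$ equivalence classes $N_1,\dots,N_t$, then $v$ has $t$ \emph{types of voters}. The game is \emph{complete} if any two voters are comparable. In that case the classes are numbered by decreasing desirability.
\end{Definition}

Let $n_i=\#N_i$. The value $v(S)$ depends only on the \emph{vector} $m=(m_1,\dots,m_t)$ of $S$, where $m_i=\#(S\cap N_i)$. So we also regard $v$ as a function on $\cM=\prod_{i=1}^t\{0,\dots,n_i\}$. If $v$ is complete, $m$ is winning, and $m'\in\cM$ satisfies $\sum_{i\le k}m'_i\ge\sum_{i\le k}m_i$ for all $k$, then $m'$ is winning. The winning vectors that are minimal in this partial order are called \emph{shift minimal}.

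\begin{Definition}
A \emph{formula} is an expression built from weighted games, its \emph{leaves}, by $\wedge$ and $\vee$ with arbitrary bracketing. Its \emph{size} is the number of leaves, counted with repetitions. The \emph{Boolean dimension} $\beta(v)$ is the least size of a formula for $v$.
\end{Definition}

This is the notion of \cite[Definition 1]{kurznapel}. For convenience we also admit constant leaves, so that any linear inequality with non-negative coefficients may serve as a leaf. Constants can be removed from a formula for a simple game without increasing the size. A leaf \emph{separates} a pair $(S,T)$ if it is $1$ on $S$ and $0$ on $T$. By monotonicity, if a formula is $1$ on $S$ and $0$ on $T$, then one of its leaves separates $(S,T)$.

\begin{Definition}
Given $v$, a formula is \emph{type preserving} if each leaf has the form $\tv{b_1m_1+\dots+b_tm_t\ge q}$ with all $b_i\ge 0$. If $v$ is complete and moreover $b_1\ge\dots\ge b_t$ in each leaf, the formula is \emph{order preserving}. The least sizes of such formulas for $v$ are denoted by $\beta_=(v)$ and $\beta_\ge(v)$, respectively.
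\end{Definition}

For a complete simple game with $r$ shift minimal winning vectors, the formula in \cite[Lemma 3.4]{kurz} compares the $t$ partial sums of $m$ with those of each shift minimal winning vector. It is order preserving, so that
\begin{equation}
\label{eq_rt}
\beta(v)\le\beta_=(v)\le\beta_\ge(v)\le rt.
\end{equation}
Averaging the weights leaf by leaf does not turn a formula for $v$ into a type preserving one for $v$:

\begin{Example}
The game $v=[8;5,3,2,2,2,2]\wedge[8;3,5,2,2,2,2]$ from \cite{kurz} has the classes $\{1,2\}$ and $\{3,4,5,6\}$. Averaging turns both leaves into $\tv{4m_1+2m_2\ge 8}$, which accepts the losing vector $(1,2)$. Since $(1,2)$ is the midpoint of the winning vectors $(2,0)$ and $(0,4)$, no type preserving intersection represents $v$. Nevertheless, $v=\tv{m_1\ge2}\vee\tv{m_1+m_2\ge 4}$.
\end{Example}

We will use the following four known results.

\begin{Lemma}
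\label{lemma_tools}
\leavevmode
\begin{itemize}
\item[(a)] (\cite{erdos}) Let $\rho>0$ and $a_1,\dots,a_\nu\ge\rho$. The sum of a uniformly random subfamily of the $a_j$ lies in a given half-open interval of length $\rho$ with probability at most $\binom{\nu}{\lfloor\nu/2\rfloor}2^{-\nu}\le(\nu+1)^{-1/2}$.
\item[(b)] (\cite{bw}) Every function $\tv{\sum_j a_jx_j\ge\theta}$ of $K\ge2$ Boolean variables with all $a_j\ge0$ has a monotone circuit with unbounded fan-in, size $K^{O(1)}$, and depth $O(\log K)$. Hence it has an $\wedge/\vee$-formula in the $x_j$ of size $2^{O(\log^2K)}$.
\item[(c)] (\cite{valiant}) The majority of $k$ Boolean variables has an $\wedge/\vee$-formula of size $O(k^{5.3})$.
\item[(d)] (\cite{vc}) For a family of events of VC-dimension at most $D\ge1$ in a finite probability space there is a sequence of $O(D\log(2D))$ points in which the relative frequency of each of the events is within $1/10$ of its probability.
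\end{itemize}
\end{Lemma}

\section{Results}
\label{sec_results}

Our first aim is an upper bound for $\beta_=$. We will average the weights of all but a bounded number of voters and put the remaining voters in a random order.

Let $v$ be a simple game with $t$ types and let $F$ be any formula for $v$ of size $d\ge2$. We set
$$
h=2^{14}t^2d^4,\qquad H=2dh,\qquad K=tH.
$$
A class $N_i$ is \emph{large} if $n_i>2H$. For a large class we fix a set $E_i\subseteq N_i$ of exactly $2H$ voters that contains, for each leaf of $F$, the first $h$ and the last $h$ voters in a list of $N_i$ sorted by the weights of that leaf. For the other classes we put $E_i=N_i$. Let $\pi$ consist of independent, uniformly random linear orders of $E_1,\dots,E_t$.

For a leaf $g=[q;w]$ we define a sequence $w_{i,1},\dots,w_{i,n_i}$ for each class. If $N_i$ is not large, the sequence lists the weights of its voters in the order $\pi$. If $N_i$ is large, it lists
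\begin{itemize}
\item the weights of the first $H$ voters of $E_i$ in the order $\pi$; then
\item $n_i-2H$ copies of the average weight $\mu_i$ on $N_i\setminus E_i$; and then
\item the weights of the last $H$ voters of $E_i$ in the order $\pi$.
\end{itemize}
For $m\in\cM$ let
$$
f(m)=\sum_{i=1}^t\sum_{k=1}^{m_i}w_{i,k}\qquad\text{and}\qquad g^\pi(m)=\tv{f(m)\ge q}.
$$
The function $g^\pi$ is monotone on $\cM$. Let $F^\pi$ arise from $F$ by replacing each leaf $g$ by $g^\pi$, with the same $\pi$ for all leaves.

Given $m$, we call $N_i$ \emph{central} if it is large and $H\le m_i\le n_i-H$. A class that is not central is \emph{low} if $m_i\le n_i/2$ and \emph{high} otherwise. Note that $m_i\le\#E_i/2$ for a low class and $n_i-m_i\le\#E_i/2$ for a high class.

\begin{Lemma}
\label{lemma_average}
For each $m\in\cM$ we have $\Pr[F^\pi(m)\ne v(m)]\le 1/10$.
\end{Lemma}
\begin{Proof}
We construct a coalition $S$ with vector $m$ such that, with probability at least $9/10$, we have $g(S)=g^\pi(m)$ for all leaves $g$. This suffices, since $F(S)=v(m)$.

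For a central class $N_i$ consider the polytope of all $x\in[0,1]^{N_i\setminus E_i}$ that satisfy $\sum_jx_j=m_i-H$ and, for each of the $d$ leaves, $\sum_jw_jx_j=(m_i-H)\mu_i$. It contains a constant vector, so it has a vertex. A vertex has at most $d+1$ fractional coordinates. Their sum is an integer, so they can be rounded to $0$ or $1$ without changing the sum. This gives a set $S_i\subseteq N_i\setminus E_i$ of $m_i-H$ voters with
$$
|w(S_i)-(m_i-H)\mu_i|\le(d+1)\rho_i
$$
for each leaf, where $\rho_i$ is the difference between the largest and the smallest weight of that leaf on $N_i\setminus E_i$. From a central class, $S$ takes $S_i$ and the first $H$ voters of $E_i$. From a low class it takes the first $m_i$ voters of $E_i$. From a high class it takes all voters except the last $n_i-m_i$ voters of $E_i$.

Fix a leaf $g=[q;w]$ and let $\rho$ be the maximum of $\rho_i$ over the central classes, or $0$ if there are none. Low and high classes contribute the same amount to $w(S)$ and to $f(m)$, so that $|w(S)-f(m)|\le t(d+1)\rho$. If $\rho=0$, then $g(S)=g^\pi(m)$. Otherwise $g(S)\ne g^\pi(m)$ implies $|f(m)-q|\le t(d+1)\rho$, which confines $f(m)$ to $2t(d+1)+1\le4td$ half-open intervals of length $\rho$.

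Choose a central class with $\rho_i=\rho$ and match its $h$ heaviest voters with its $h$ lightest voters. These $h$ pairs lie in $E_i$, and in each pair the weights differ by at least $\rho$. Call a pair \emph{split} if exactly one of its members is among the first $H$ voters of $E_i$, and let $\nu$ be the number of split pairs. If the positions of the pairs are revealed one pair at a time, each half of the order always has at least $H-2h\ge H/2$ free positions. So the next pair is split with conditional probability at least $2(H/2)^2/(2H)^2=1/8$. Hence $\nu$ stochastically dominates a binomial variable with parameters $h$ and $1/8$, which gives $\mathbb{E}[1/(\nu+1)]\le8/h$ and $\mathbb{E}[(\nu+1)^{-1/2}]\le\sqrt{8/h}$.

Now condition on everything except which member of each split pair lies in the first half. These $\nu$ choices are independent and uniform, so Lemma~\ref{lemma_tools}(a) applies to $f(m)$. Summing over the intervals and the leaves, the probability that $g(S)\neq g^\pi(m)$ for some leaf is at most $4td^2\sqrt{8/h}<1/10$.
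\end{Proof}

Next we have to express $g^\pi$ by type preserving formulas. A \emph{box} is a set $Q=\prod_i\{l_i,\dots,u_i\}\subseteq\cM$. A formula cannot test the conditions $m_i\le u_i$, but the following substitute is available.

\begin{Lemma}
\label{lemma_box}
Let $G\colon\cM\to\{0,1\}$ be monotone, $Q$ be a box, and $\Phi$ be a type preserving formula of size $s$ with $\Phi\le G$ on $Q$. Then there is a type preserving formula $\Phi^Q$ of size at most $2^ts+t$ with $\Phi^Q=\Phi$ on $Q$ and $\Phi^Q\le G$ on all of $\cM$.
\end{Lemma}
\begin{Proof}
For $I\subseteq\{1,\dots,t\}$ let $\Phi_I$ arise from $\Phi$ by substituting the constant $u_i$ for $m_i$ whenever $i\in I$. We put
$$
\Phi^Q=\bigwedge_{i=1}^t\tv{m_i\ge l_i}\wedge\bigwedge_I\Phi_I.
$$
This formula vanishes unless $m\ge l$. For $m\ge l$ the coordinatewise minimum $m^*$ of $m$ and $u$ lies in $Q$. By monotonicity we have $\Phi_I(m)\ge\Phi(m^*)$ for all $I$, with equality for $I=\{i\,:\,m_i>u_i\}$. Thus, $\Phi^Q(m)=\Phi(m^*)\le G(m^*)\le G(m)$.
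\end{Proof}

For fixed $t$ it will be enough to apply this to boxes on which $f$ is affine. For growing $t$ there are too many of them, and we use the randomness a second time. Either $f(m)$ is unlikely to be close to the quota, or the relevant differences of weights are approximately generated by $O(\log d)$ of them.

\begin{Lemma}
\label{lemma_structure}
For each leaf $g$ and each $\pi$ there is a type preserving formula $\Psi^\pi_g$ of size at most $6^t\,2^{O(\log^2K)}$ such that $\Pr[\Psi_g^\pi(m)\ne g^\pi(m)]\le 1/(10d)$ for each $m\in\cM$.
\end{Lemma}
\begin{Proof}
Let $g=[q;w]$ and $r=\lceil\log_{4/3}(10d)\rceil$. Given $m$ and $\pi$, let $T_i$ be the set of the first $2m_i$ voters of $E_i$ if $N_i$ is low, the set of the last $2(n_i-m_i)$ voters of $E_i$ if $N_i$ is high, and the empty set if $N_i$ is central. A \emph{system} of size $e$ consists of $e$ different indices $i$ and a pair of distinct voters from $T_i$ for each of them. If $\delta_1,\dots,\delta_e$ are the differences of the weights within these pairs, the \emph{gap} of the system is
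$$
\min\Big\{\Big|\sum_{a=1}^e\varepsilon_a\delta_a\Big|\,:\,0\ne\varepsilon\in\{-1,0,1\}^e\Big\}.
$$
The empty system has gap $\infty$. Let $\lambda=\lambda(m,\pi)$ be the largest gap of a system of size $r$, or $0$ if there is no such system. We call $m$ \emph{safe} for $\pi$ if $f(m)\ge q+\lambda$.

First we show that, for each fixed $m$,
\begin{equation}
\label{eq_safe}
\Pr[q\le f(m)<q+\lambda]\le(3/4)^r\le1/(10d).
\end{equation}
Condition on the sets $T_i$ and on the orders of the central classes. Then $\lambda$ is determined, and $f(m)$ is a constant plus $\sum_iw(X_i)$, where the $X_i$ are independent, uniformly random halves of the $T_i$. We may assume $\lambda>0$ and fix a system of size $r$ with gap $\lambda$. Its pairs lie in different classes, so they are split by the $X_i$ independently, each with probability at least $1/2$. If $\nu$ pairs are split, then exchanging members within the split pairs gives $2^\nu$ equally likely outcomes whose values $f(m)$ are at least $\lambda$ apart. At most one of these values lies in $[q,q+\lambda)$. Since $\mathbb{E}[2^{-\nu}]\le(3/4)^r$, we obtain (\ref{eq_safe}).

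So it suffices to construct, for fixed $\pi$, a formula $\Psi^\pi_g\le g^\pi$ that accepts all safe vectors. Let $m$ be safe. Choose an inclusion-maximal system with gap greater than $\lambda$ and let $\delta_1,\dots,\delta_e$ be its differences. Deleting pairs does not decrease the gap, so that $e<r$. We set
$$
\Gamma=\Big\{\sum_{a=1}^e\varepsilon_a\delta_a+y\,:\,\varepsilon\in\{-1,0,1\}^e,\ |y|\le\lambda\Big\}.
$$
If the system does not use the class $N_i$, then adding a pair from $T_i$ creates a signed sum of absolute value at most $\lambda$, and this sum must involve the new pair. Hence
\begin{equation}
\label{eq_gamma}
w_j-w_{j'}\in\Gamma\quad\text{for all }j,j'\in T_i\text{ if $N_i$ is unused.}
\end{equation}
We define a box $Q=\prod_i\{l_i,\dots,u_i\}$ as follows:
\begin{itemize}
\item for a used class, $l_i=u_i=m_i$;
\item for a central class, $l_i=H$ and $u_i=n_i-H$;
\item for an unused low class, $l_i=0$, and for an unused high class, $u_i=n_i$. In both cases $u_i-l_i$ is as large as possible subject to $u_i-l_i\le\#E_i/2$ and $w_{i,k}-w_{i,k'}\in\Gamma$ for all $l_i<k,k'\le u_i$.
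\end{itemize}
By (\ref{eq_gamma}) we have $m\in Q$. Let $b_i=\min\{w_{i,k}\,:\,l_i<k\le u_i\}$, with $b_i=0$ if $l_i=u_i$. For $x\in Q$ we have $f(x)=L(x)+R(x)$, where
$$
L(x)=f(l)+\sum_{i=1}^tb_i(x_i-l_i),\qquad R(x)=\sum_{i=1}^t\sum_{k=l_i+1}^{u_i}(w_{i,k}-b_i)\tv{x_i\ge k}.
$$
Central classes contribute nothing to $R$. So $R$ has at most $K$ non-zero coefficients, and they are positive elements of $\Gamma$. Thus, there are integers $z_0,\dots,z_e$ of absolute value at most $K$ such that $\theta=z_0\lambda+\sum_{a=1}^e z_a\delta_a$ satisfies $\theta\le R(m)\le\theta+\lambda$. Consider
$$
\Phi(x)=\tv{L(x)\ge q-\theta}\wedge\tv{R(x)\ge\theta}.
$$
On $Q$ we have $\Phi\le g^\pi$. Moreover, $\Phi(m)=1$, because $L(m)\ge(q+\lambda)-(\theta+\lambda)$. The first part of $\Phi$ is a single type preserving leaf. By Lemma~\ref{lemma_tools}(b) the second part is a formula of size $2^{O(\log^2K)}$ in the type preserving leaves $\tv{x_i\ge k}$.

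Let $\Psi^\pi_g$ be the disjunction of the formulas $\Phi^Q$ of Lemma~\ref{lemma_box}, taken over all different pairs $(Q,\Phi)$ that arise from safe vectors. Then $\Psi_g^\pi\le g^\pi$, and all safe vectors are accepted. For fixed $g$ and $\pi$ the pair $(Q,\Phi)$ is determined by
\begin{itemize}
\item the information which classes are low, central, or high;
\item a system attaining $\lambda$, if there is one, and the chosen maximal system;
\item the entries $m_i$ of the fewer than $r$ used classes, each of which is low or high; and
\item the integers $z_0,\dots,z_e$.
\end{itemize}
Since $\sum_i\#E_i\le2K$, there are at most $3^tK^{O(r)}$ possibilities. Each $\Phi^Q$ has size at most $2^t\,2^{O(\log^2K)}$ and $r=O(\log K)$, which gives the stated size.
\end{Proof}

A union bound over $\cM$ would now bring back the number of voters. We avoid this by using that type preserving leaves are halfspaces in $\mathbb{R}^t$.

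\begin{Lemma}
\label{lemma_majority}
Let $\Phi^\pi$ be type preserving formulas of size at most $s$ with $\Pr[\Phi^\pi(m)\ne v(m)]\le1/5$ for each $m\in\cM$. Then $\beta_=(v)\le s\cdot(2t\log_2(2st))^{O(1)}$.
\end{Lemma}
\begin{Proof}
Consider the events $\{\pi\,:\,\Phi^\pi(m)=1\}$ for $m\in\cM$. Any $D$ of the formulas have at most $Ds$ leaves, and $Ds$ halfspaces in $\mathbb{R}^t$ produce at most $\sum_{i\le t}\binom{Ds}{i}\le(Ds+1)^t$ patterns of truth values. So, if $D$ values of $\pi$ are shattered, then $2^D\le(Ds+1)^t$, i.e., the VC-dimension is $O(t\log(2st))$. Take the sequence of values of $\pi$ provided by Lemma~\ref{lemma_tools}(d). For every $m$, a fraction of at least $7/10$ of the corresponding formulas take the value $v(m)$. We combine them by the formula of Lemma~\ref{lemma_tools}(c).
\end{Proof}

\begin{Theorem}
\label{thm_equal}
Let $v$ be a simple game with $t$ types of voters and $\beta(v)\le d$, where $d\ge2$. Then, with absolute implied constants,
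$$
\beta_=(v)\le\min\left\{(dt)^{O(t)},\ 6^t\,2^{O(\log^2(dt))}\right\}.
$$
For fixed $t$ we have $\beta_=(v)=O(d^{5t+2})$.
\end{Theorem}
\begin{Proof}
Repeating leaves if necessary, we choose a formula $F$ for $v$ of size exactly $d$. For a large class we partition $\{0,\dots,n_i\}$ into $\{H,\dots,n_i-H\}$ and $2H$ singletons. For the other classes we use singletons only. This partitions $\cM$ into at most $(2H+1)^t$ boxes. On each of them $f$ is affine with non-negative coefficients, so that $g^\pi$ agrees there with a single type preserving leaf $\Phi$. The disjunction of the formulas $\Phi^Q$ of Lemma~\ref{lemma_box} equals $g^\pi$. Thus, $F^\pi$ has a type preserving formula of size at most $d(2H+1)^t(2^t+t)$. Since $H=2^{15}t^2d^5$, Lemma~\ref{lemma_average} and Lemma~\ref{lemma_majority} give the first bound and the statement for fixed $t$.

For the second bound we replace each leaf $g$ of $F$ by $\Psi_g^\pi$. By Lemma~\ref{lemma_average} and Lemma~\ref{lemma_structure} the resulting formula is wrong at a given vector with probability at most $1/10+d/(10d)=1/5$. Since $\log K=O(\log(dt))$, the bound follows from Lemma~\ref{lemma_majority}.
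\end{Proof}

In particular, a family of simple games with a bounded number of types has bounded Boolean dimension if and only if the winning vectors can be described by and/or formulas in a bounded number of linear inequalities with non-negative coefficients in $m_1,\dots,m_t$. This turns lower bounds for the Boolean dimension into questions about lattice points.

\begin{Example}
Let $k\ge2$, $n_1=k$, $n_2=k^2$, and $v(m)=\tv{m_1^2+m_2\ge k^2}$, which is a complete simple game. For each $0\le x<k$ some leaf has to separate $(x,k^2-x^2)$ from $(x,k^2-x^2-1)$. A type preserving leaf that does so reads $m_2\ge A(m_1)$, where $A$ is affine and $0\le k^2-x^2-A(x)<1$. This cannot hold for three integers $x_1<x_2<x_3$, since at $x_2$ the parabola exceeds its chord by $(x_2-x_1)(x_3-x_2)\ge1$. So $\beta_=(v)\ge k/2$, and Theorem~\ref{thm_equal} gives $\beta(v)=\Omega(k^{1/12})$.
\end{Example}

For our constructions we use games that are decided by a single weight function except on one level, in the spirit of the slice functions of circuit complexity \cite{berkowitz}.

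\begin{Lemma}
\label{lemma_slice}
Let $N_1,\dots,N_t$ be a partition of $N$, let $\omega_1,\dots,\omega_t$ be positive integers, $\omega(S)=\sum_i\omega_i\#(S\cap N_i)$, and let $p$ be an integer with $0<p<\omega(N)$. Let $v\colon2^N\to\{0,1\}$ be $1$ if $\omega(S)>p$ and $0$ if $\omega(S)<p$. Then $v$ is a simple game, and the following hold.
\begin{itemize}
\item[(a)] If on the \emph{slice} $\omega(S)=p$ the game is given by an $\wedge/\vee$-formula of size $d$ in linear inequalities with coefficients of arbitrary sign, then $\beta(v)\le d$. If these coefficients are constant on each $N_i$, then so are the weights in the resulting formula.
\item[(b)] If $\omega_1>\dots>\omega_t$ and $v(S)$ depends only on the numbers $\#(S\cap N_i)$, then $v$ is complete and the voters within each $N_i$ are equivalent.
\end{itemize}
\end{Lemma}
\begin{Proof}
Adding a voter strictly increases $\omega$, so $v$ is monotone. For (a) we replace each inequality $a(S)\ge\theta$ by $M\omega(S)+a(S)\ge Mp+\theta$. For large $M$ this is a weighted game that is $1$ above the slice, $0$ below the slice, and unchanged on it. For (b) note that replacing a voter by a voter from an earlier part strictly increases $\omega$.
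\end{Proof}

The exponential dependence on $t$ in Theorem~\ref{thm_equal} cannot be avoided:

\begin{Theorem}
\label{thm_exponential}
For each $t\ge3$ there is a complete simple game $v$ with at most $t$ types of voters, $\beta(v)\le3t$, and $\beta_=(v)\ge(3/2)^{t-2}$.
\end{Theorem}
\begin{Proof}
Let $k=t-2$, $c=k+1$, $C=(k+2)!\,c^{k+1}$, and $a_i=(C+1)^i$ for $1\le i\le k$. We use Lemma~\ref{lemma_slice} with $\omega_i=t+1-i$ and
$$
n_1=\dots=n_k=c,\qquad n_{k+1}=1+\sum_{i=1}^ka_i,\qquad n_t=p=\sum_{i=1}^{k+1}\omega_in_i.
$$
Since $\omega_t=1$, every choice of $m_1,\dots,m_{k+1}$ extends to exactly one vector on the slice. For $z\in\{0,1,c\}^k$ let $\chi_i(z)=\tv{z_i=c}$ and $U(z)=\sum_ia_i\chi_i(z)$. We let a vector on the slice win if and only if $z=(m_1,\dots,m_k)\in\{0,1,c\}^k$ and $m_{k+1}\le U(z)$. By Lemma~\ref{lemma_slice}(b) this is a complete simple game with at most $t$ types.

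Let $x_{ij}\in\{0,1\}$ indicate whether a coalition contains the $j$th voter of $N_i$. On the slice, $v$ is given by
$$
\bigwedge_{i=1}^k\Big(\tv{m_i\le1}\vee\tv{m_i\ge c}\Big)\ \wedge\ \bigwedge_{j=1}^c\Big\langle m_{k+1}\le\sum_{i=1}^ka_ix_{ij}\Big\rangle.
$$
Indeed, if $z\in\{0,1,c\}^k$, then each of the $c$ sums is at least $U(z)$. The classes with $m_i=1$ occupy at most $k<c$ indices $j$, so one of the sums equals $U(z)$. Thus, $\beta(v)\le3k+1\le3t$.

For the lower bound we consider, for each $z\in\{0,1,c\}^k$, the two vectors on the slice that start with $(z,U(z))$ and $(z,U(z)+1)$. The first is winning and the second is losing. It suffices to show that a type preserving leaf separates at most $2^k$ of these $3^k$ pairs. Let $Z\ne\emptyset$ be the set of those $z$ whose pair is separated by a given leaf. After eliminating $m_t$, on the slice the leaf reads $m_{k+1}\le A(z)$ with an affine function $A$, and $0\le A(z)-U(z)<1$ for all $z\in Z$.

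Let $z^0,\dots,z^e\in Z$ be an affine basis of the affine hull of $Z$, so that $e\le k$, and let $z\in Z$. By Cramer's rule there are integers $\gamma\ne0,\gamma_0,\dots,\gamma_e$ with
$$
\gamma z+\sum_j\gamma_jz^j=0,\qquad\gamma+\sum_j\gamma_j=0,\qquad|\gamma|+\sum_j|\gamma_j|\le C.
$$
The integers $\kappa_i=\gamma\chi_i(z)+\sum_j\gamma_j\chi_i(z^j)$ satisfy $|\kappa_i|\le C$. Since $\gamma A(z)+\sum_j\gamma_jA(z^j)=0$, we also have $|\sum_ia_i\kappa_i|\le C$. If $i$ were the largest index with $\kappa_i\ne0$, this absolute value would be at least $a_i-C(a_1+\dots+a_{i-1})=C+1$. So all $\kappa_i$ vanish, i.e., each $\chi_i$ agrees on $Z$ with an affine function of $z$. The same then holds for $\psi_i(z)=z_i-c\chi_i(z)\in\{0,1\}$. Thus, $z\mapsto(\chi(z),\psi(z))$ maps $Z$ injectively to $0/1$-points of an affine subspace of dimension at most $k$. A point of such a subspace is determined by at most $k$ suitable coordinates, so that $\#Z\le2^k$.
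\end{Proof}

Together with the second bound of Theorem~\ref{thm_equal} we obtain:

\begin{Corollary}
\label{cor_theta}
For $t\ge3$, the maximum of $\beta_=(v)$ over all simple games with at most $t$ types and Boolean dimension at most $3t$ lies between $(3/2)^{t-2}$ and $6^{t+o(t)}$. The same holds for complete simple games.
\end{Corollary}

The games in Theorem~\ref{thm_exponential} have exponentially many voters in terms of $t$. A polynomial number would not do. Substituting $\tv{m_i\ge k}$ for the $k$th voter of $N_i$ and applying Lemma~\ref{lemma_tools}(b) to each leaf shows $\beta_=(v)\le\beta(v)\cdot2^{O(\log^2n)}$ for all simple games with $n\ge2$ voters.

We now turn to the desirability order. For two types it adds little to the cost.

\begin{Proposition}
\label{prop_two}
Let $v$ be a complete simple game with two types of voters and $s=\beta_=(v)$. Then $\beta_\ge(v)\le(2s+1)(s+2)+1$. In particular, $\beta_\ge(v)$ is bounded by a polynomial in $\beta(v)$.
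\end{Proposition}
\begin{Proof}
We write $(x,y)$ for $(m_1,m_2)$. Let $\varphi(x)$ be the least $y$ such that $(x,y)$ is winning, or $\infty$ if there is none. The set $X=\{x\,:\,1\le\varphi(x)\le n_2\}$ is an interval, and by completeness $\varphi$ is strictly decreasing on $X$. For $x\in X$ we call $(x,\varphi(x))$ and $(x,\varphi(x)-1)$ the \emph{critical vectors} of $x$.

Let $F$ be a type preserving formula for $v$ of size $s$. We call a leaf $\tv{ax+by\ge q}$ \emph{reversed} if $a<b$. For such a leaf $e(x)=ax+b\varphi(x)$ is strictly decreasing on $X$. So $X$ splits into three, possibly empty, intervals with $e\ge q+b$, with $q\le e<q+b$, and with $e<q$. The leaf is $1$ on all critical vectors of the first interval and $0$ on all critical vectors of the third. The common refinement for all reversed leaves consists of at most $2s+1$ intervals $J=\{l_J,\dots,u_J\}$.

Suppose that $J$ lies in the middle interval of some reversed leaf. A step in which $\varphi$ drops by at least $2$ lowers $e$ by at least $2b-a>b$, so there is no such step within $J$. Hence $x+\varphi(x)$ is constant on $J$, and we put $F_J=\tv{x+y\ge u_J+\varphi(u_J)}$. Otherwise every reversed leaf is constant on the critical vectors of $J$, and we obtain $F_J$ from $F$ by substituting these constants. In both cases $F_J$ is order preserving and correct on the critical vectors of $J$. By monotonicity in $y$ it agrees with $v$ whenever $x\in J$.

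Let $x_0$ be the least $x$ with $\varphi(x)=0$, or $n_1+1$ if there is none. We claim that
$$
v=\tv{x\ge x_0}\vee\bigvee_J\Big(\tv{x\ge l_J}\wedge\tv{x+y\ge u_J+\varphi(u_J)}\wedge F_J\Big).
$$
A winning vector with $x<x_0$ has $x\in J$ for some $J$. It satisfies the term of $J$, since $x+y\ge x+\varphi(x)\ge u_J+\varphi(u_J)$. Conversely, vectors with $x\ge x_0$ are winning. Let $(x,y)$ satisfy the term of $J$. If $x\in J$, it is winning since $F_J(x,y)=1$. If $x>u_J$, it is winning since its partial sums are at least those of $(u_J,\varphi(u_J))$. This proves the claim and the bound. The last statement follows from Theorem~\ref{thm_equal}.
\end{Proof}

For three types there is no bound at all for $\beta_\ge$ in terms of $\beta_=$.

\begin{Theorem}
\label{thm_three}
If $n$ is a positive multiple of $10$, then there is a complete simple game $v$ with $n$ voters and three types of voters that has a type preserving formula $(v_1\wedge v_2)\vee v_3$ and satisfies $\beta_\ge(v)\ge n/10$. Moreover, if the leaves may give equivalent voters different weights, but never give a strictly more desirable voter a smaller weight, then every formula for $v$ still has size $\Omega(n^{1/5})$.
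\end{Theorem}
\begin{Proof}
Let $n=10\ell$, $(n_1,n_2,n_3)=(3\ell,5\ell,2\ell)$, and $\sigma(m)=5m_1+3m_2-15\ell$. A coalition $S$ with vector $m$ wins if
$$
\#S>5\ell,\qquad\text{or}\qquad\#S=5\ell\ \text{ and }\ \sigma(m)\in\{0,2,3,4,\dots\}.
$$
Replacing a voter from $N_2$ by one from $N_1$ increases $\sigma$ by $2$, and replacing a voter from $N_3$ by one from $N_2$ increases $\sigma$ by $3$. Since $\{0,2,3,4,\dots\}$ is closed under adding $2$ and $3$, the game is complete. The three classes are different, as $(3,5\ell-5,2)$ and $(0,5\ell,0)$ win while $(2,5\ell-4,2)$ and $(0,5\ell-1,1)$ lose. On the slice $\#S=5\ell$ the game is given by $(\tv{\sigma\ge0}\wedge\tv{\sigma\le0})\vee\tv{\sigma\ge2}$, so that Lemma~\ref{lemma_slice}(a) yields the formula of size three.

For $1\le j\le\ell$ let $P_j=(3j,5\ell-5j,2j)$ and $P'_j=P_j+(-1,2,-1)$. These vectors lie on the slice and have $\sigma(P_j)=0$ and $\sigma(P'_j)=1$. So $P_j$ is winning and $P_j'$ is losing. Let $b_1\ge b_2\ge b_3$, $\alpha_1=b_1-b_2$, and $\alpha_2=b_2-b_3$. Then
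$$
b\cdot P_j-b\cdot P_j'=\alpha_1-\alpha_2\qquad\text{and}\qquad b\cdot P_{j+1}-b\cdot P_j=3\alpha_1-2\alpha_2.
$$
If $\tv{b\cdot m\ge q}$ separates $(P_j,P_j')$, then $\alpha_1>\alpha_2\ge0$, so that $3\alpha_1-2\alpha_2\ge\alpha_1-\alpha_2>0$. For $j'>j$ this gives $b\cdot P'_{j'}\ge b\cdot P_j\ge q$. Thus, an order preserving leaf separates at most one of the $\ell$ pairs, and $\beta_\ge(v)\ge\ell$.

Now let $F$ be a formula of size $d\ge2$ as in the last statement, and let $H=O(d^5)$ and $F^\pi$ be as in Lemma~\ref{lemma_average}. If $\ell\le4H$, then $d=\Omega(n^{1/5})$. Otherwise there are more than $\ell/2$ indices with $H\le j\le\ell-H$, and for these all three classes are central for $P_j$ and for $P'_j$. By Lemma~\ref{lemma_average} there is a $\pi$ such that $F^\pi$ is correct on both vectors for at least $4/5$ of these indices. On the box where all classes are central, each $g^\pi$ is a linear inequality with coefficients $\mu_1\ge\mu_2\ge\mu_3$, so it separates at most one of these pairs. Thus, $d\ge2\ell/5$.
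\end{Proof}

The condition in the last statement is the one for which \cite[Proposition 3.2]{kurz} excludes intersections in an example with four types. The bound $n/10$ has the right order for our game. Its shift minimal winning vectors have coordinate sum $5\ell$ or $5\ell+1$ and are determined by this sum and $m_1$, so that (\ref{eq_rt}) gives $\beta_\ge(v)=O(n)$.

Although $\beta$ and $\beta_\ge$ can be far apart for a single game, their maxima for fixed $t$ are close. As noted at the end of \cite{kurz} for the dimension, a direct counting argument is hindered by the fact that the weighted games need not respect the classes. We get around this by merging voters into blocks whose sizes are powers of two, a folklore device for symmetric Boolean functions.

\begin{Proposition}
\label{prop_worst}
Let $t\ge2$ be fixed. The maxima of $\beta$, $\beta_=$, and $\beta_\ge$ over all complete simple games with $n$ voters and at most $t$ types are all $\Omega(n^{t-1}/\log^2n)$ and $O(n^{t-1})$.
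\end{Proposition}
\begin{Proof}
A shift minimal winning vector is determined by all but its last coordinate, so (\ref{eq_rt}) gives the upper bound.

For the lower bound we split $N$ into $t$ parts of almost equal size and put $\omega_i=t+1-i$. There are at least $(n/t)^t$ vectors and at most $tn+1$ values of $\omega$. So, for large $n$, some slice with $0<p<\omega(N)$ contains $\Omega(n^{t-1})$ vectors. By Lemma~\ref{lemma_slice}(b) the subsets of this set of vectors give $2^{\Omega(n^{t-1})}$ different complete simple games.

We partition each part into blocks of sizes $1,2,4,\dots,2^{e-1}$ and a remaining block of size less than $2^e$, for a suitable $e$. In total there are $k=O(\log n)$ blocks, and every vector is attained by a union of blocks. So each of our games is determined by its values on unions of blocks. On these coalitions an arbitrary weighted game is a threshold function of $k$ Boolean variables, and there are only $2^{O(k^2)}$ such functions, see e.g.\ \cite{muroga}. Since formulas of size at most $d$ have $2^{O(d)}$ shapes, at most $2^{O(d\log^2n)}$ of our games have Boolean dimension at most $d$. Comparing the two counts gives the lower bound.
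\end{Proof}

We have not determined the base of the exponential growth in Corollary~\ref{cor_theta}, nor the power of the logarithm in Proposition~\ref{prop_worst}. We also do not know whether the degree of the polynomial in Theorem~\ref{thm_equal} has to grow with $t$. Our examples do not exclude a bound of the form $\beta_=(v)\le2^{O(t)}\beta(v)^{O(1)}$.

\end{document}
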